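# Distributed Nash Equilibrium Seeking Needs Superquadratically Many Bits in Polynomially Conditioned Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantized algorithms for distributed Nash equilibrium (NE) seeking converge linearly with messages of logarithmic length. This paper asks how far the total number of bits can be reduced. We consider $n$ agents with $d$-dimensional actions and smooth, strongly monotone games of condition number at most $(nd)^6$. We prove that any point-to-point protocol reaching a fixed relative accuracy must exchange $\Omega(n^{7/6}\cdot nd/\ln^3(nd))$ bits in the worst case. The protocol may use shared randomness, unlimited local computation and a central coordinator. For scalar actions the bound is $\tilde\Omega(n^{13/6})$, whereas quadratic games with the same parameters need only $\tilde{\mathcal O}(n^2)$ bits. Consequently, on every graph of bounded average degree, stars and expanders included, an algorithm with logarithmic bit rate needs $\tilde\Omega(n^{1/6}\cdot nd)$ rounds. The proof hides a chain of weak Gaussian correlations in the cost functions and shows that its links must be tested one after another.

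## 1 Introduction

In a network game, the cost of each agent depends on the actions of all agents and is known only to its owner. Distributed NE seeking algorithms therefore let each agent keep an estimate of the full action profile, a vector of dimension $nd$, and refresh it by communication.

Quantization lowers the price of each refresh. Linear convergence under limited bandwidth was obtained in [2, 3]. Ren, Jiang, Wang, Liu and Ding [1] showed that $\log_2\mathcal O(nd)$ bits per transmission suffice. They observed that shorter messages slow convergence and left the quantitative trade-off for future work.

The quantity at stake is the product of the bit rate and the number of rounds. Announcing the equilibrium to one agent takes about $nd$ bits. One may hope that, up to logarithmic factors, a good quantizer finds the equilibrium at this price per agent. For quadratic games with fixed $d$ on a star, this is indeed possible.

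Existing lower bounds do not exclude the same for nonlinear games. Bounds that grow with the condition number or the inverse accuracy are typically proved for span-based or zero-respecting methods, or for prescribed compressors [4–7]. For unrestricted protocols in distributed optimization, the bounds of [8–11] scale, apart from precision factors, as the number of machines times the dimension, or as the squared dimension. Both are quadratic in our setting. The bounds of [12] concern a model in which utility information passes through noisy channels, and those of [13] use non-monotone games.

In this paper, we show that the hope fails. To our knowledge, this is the first superquadratic lower bound for strongly monotone games with scalar actions that holds for unrestricted protocols. There are two main contributions.

- For polynomially conditioned games, the average agent must exchange the equivalent of $n^{1/6}$ full action profiles, up to logarithmic factors. This holds for every topology and every encoding. For fixed $d$, it separates smooth nonlinear games from quadratic games.
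- We derive an upper limit on the linear convergence rate in terms of the bit rate. On sparse graphs it applies to the algorithm of [1] and to all its possible successors.

The construction combines threshold chains from oracle lower bounds [14, 15] with pointer chasing [16]. Each link of the chain is a Gaussian form of the Gap-Hamming problem [17, 18], and we add up the costs of the links by information complexity [19]. The new step is a way to superpose many such problems in one monotone game, so that testing a link in advance is wasteful and testing it on demand costs a full profile.

**Notation.** Let $N=nd$, $\ell=\ln N$ and $[k]=\{1,\dots,k\}$. Norms are Euclidean or operator norms, and $M_j$ is the $j$-th column of a matrix $M$. We write $D(\cdot\|\cdot)$, $H$ and $I$ for relative entropy, entropy and mutual information, in nats. The letter $C$ denotes absolute constants, and $o(1)$ refers to $n\to\infty$, uniformly in $d$. A tilde hides powers of $\ell$.

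## 2 Problem Formulation

### 2.1 Game Theory

Agent $i\in[n]$ chooses $x_i\in\mathbb R^d$ and has cost $f_i:\mathbb R^N\to\mathbb R$. The pseudo-gradient is $F=[\nabla_{x_1}f_1;\dots;\nabla_{x_n}f_n]$.

**Assumption 1.** The costs are $C^\infty$, and $F$ is $\mu$-strongly monotone and $L$-Lipschitz. The unique NE $x^*$, which solves $F(x^*)=0$, satisfies $\|x^*\|\le R$.

We call $L/\mu$ the condition number. These games satisfy the assumptions of [1], since the extended gradient used there is also $L$-Lipschitz.

### 2.2 Distributed Nash Equilibrium Seeking

Each agent knows its own cost function completely, together with $n,d,\mu,L,R$. Local computation is free, and shared randomness is available. Each agent must output only its own action. We say that accuracy $\varepsilon$ is reached if, for every game satisfying Assumption 1, the output profile is within $\varepsilon R$ of $x^*$ with probability at least $2/3$.

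**Definition 1.** A *network algorithm with bit rate $b$* runs on a connected graph. In each round, each agent sends a $b$-bit message to each neighbor.

**Definition 2.** In a *protocol*, a coordinator repeatedly selects an agent and either sends it a bit or requests a bit from it. An agent sees only its own exchange. The *cost* is the worst-case total number of bits.

A coordinator can relay all messages of a network algorithm. Hence $T$ rounds on a graph of average degree $\Delta$ give a protocol of cost $2n\Delta bT$.

### 2.3 Problem of Interest

Suppose that $L/\mu$ is polynomial in $N$ and $d$ is fixed. Can constant accuracy be reached at cost $\tilde{\mathcal O}(nN)$? Equivalently, can it be reached on a star with $bT=\tilde{\mathcal O}(N)$?

## 3 Communication about Hidden Correlations

We first bound what an exchange can reveal about a weak correlation.

**Lemma 1.** *Let $X,Y$ be standard Gaussian vectors of the same dimension. Let $\Pi$ take finitely many values, with $\Pr(\Pi=\pi\mid x,y)=a_\pi(x)b_\pi(y)$. Let $P_\rho$ be the law of $\Pi$ when corresponding coordinates of $X$ and $Y$ have correlation $\rho\in[0,1/2]$. Then*
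$$D(P_0\|P_\rho)\le 3\rho^2 I(\Pi;X,Y),$$
*where the mutual information is computed for independent $X$ and $Y$.*

The proof is in Appendix A. Hadar, Liu, Polyanskiy and Shayevitz [18] bound the opposite divergence, with information measured under correlated inputs. We need the version above.

From now on $n$ is sufficiently large, and
$$k=\lfloor n/6\rfloor,\quad p=(n-k)d-k,\quad K=\lfloor k^{1/6}\rfloor,\quad \delta=K^{-2},\quad \beta=\sqrt{1-\delta^2},\quad \rho=\ell/\sqrt p .$$
Thus $p\ge4k$ and $2N/3\le p\le N$. Let $V$ be a $p\times k$ standard Gaussian matrix.

**Definition 3.** Given $V$, a *record* $(G,Z)$ of *type* $j\in\{0\}\cup[k]$ is generated from fresh $p\times k$ standard Gaussian matrices $E,E',\bar G$ as follows.

1. Set $\bar V=\beta V+\delta E$.
2. If $j\ge1$, let $P_j$ project onto the orthogonal complement of $\operatorname{span}\{\bar G_i,\bar V_i:i\ne j\}$. Replace the component $P_j\bar G_j$ of $\bar G_j$ by $\rho P_j\bar V_j+\sqrt{1-\rho^2}\,P_j\bar G_j$.
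3. Set $G=\beta\bar G+\delta E'$. Set $Z_{ii'}=\beta^2\langle\bar G_i,\bar V_{i'}\rangle$ for $i\ne i'$, and $Z_{ii}=0$.

For every type we have
$$V=\beta\bar V+\delta E'',\qquad E'':=\delta V-\beta E, \tag{1}$$
where $E''$ is standard Gaussian and independent of $(\bar V,\bar G,E')$.

The matrix $G^\top V-Z$ has very small off-diagonal entries. Its diagonal has one large entry, in position $j$, if the type is $j\ge1$, and none otherwise.

**Definition 4.** In a *dialogue*, Alice holds a record, and Bob holds $V$ and private randomness. At each step Bob sends a bit, requests a bit, or stops. Alice computes each answer by a fixed rule from her record and the transcript. The answer is then flipped independently with probability $1/3$.

Let $p_j(\pi\mid V)$ be the probability, given $V$ and type $j$, that Alice gives the answers in the transcript $\pi$. Put $\lambda_j=p_j/p_0$. Each answer changes $\lambda_j$ by a factor in $[1/2,2]$.

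**Lemma 2.** *Fix Alice's rule and a strategy $\sigma$ for Bob of expected length $h$. For each $j\in[k]$, let $\sigma_j$ be a strategy that follows $\sigma$ until a moment chosen by Bob and then takes $h_j$ further steps in expectation. All expectations are under type $0$, and all dialogues have at most $N^3$ steps. Let $D_j=\mathbb E[-\ln\lambda_j]$ at the end of $\sigma_j$. Then*
$$\sum_{j=1}^kD_j\le C\rho^2\Big(\frac h{\delta^2}+\sum_{j=1}^kh_j\Big)+\frac{Ck\ell^3}{N}. \tag{2}$$

The proof is in Appendix B. Testing one specified type thus takes about $\rho^{-2}$ bits. The same number of bits spent in advance can prepare only about $\delta^{-2}$ of the $k$ possible tests.

## 4 Main Results

### 4.1 A Family of Hard Games

Let $c_0=1$, and let $c_1,\dots,c_K$ be distinct uniformly random elements of $\{2,\dots,k\}$. We call this sequence the *path*.

The agents $c\in[k]$ are *holders*. Given $V$ and the path, they receive independent records $(G^c,Z^c)$. Holder $c_t$ has type $c_{t-1}$ for $t\ge1$, and all other holders have type $0$. Holder $c$ controls a scalar $w_c$. If $d>1$, its remaining coordinates enter only its own cost, through half their squared norm, and we ignore them below.

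The other $n-k$ agents are *insiders*. They know $V$ and together control $z\in\mathbb R^k$ and $y\in\mathbb R^p$. Put
$$U=V/\sqrt p,\qquad \theta=\frac1{20K},\qquad q=1-\frac1K,\qquad \Gamma=N^{7/3},\qquad A=3K\Gamma^2 .$$
Fix three smooth scalar functions:

- $\varphi$ vanishes on $(-\infty,\theta]$ and satisfies $0\le\varphi'\le q$ and $\varphi(s)\ge q(s-2\theta)$;
- $\chi$ takes values in $[0,1]$, equals $0$ below $\ell/20$ and $1$ above $\ell/10$, and satisfies $|\chi'|\le C/\ell$;
- $\omega$ is convex, vanishes on $(-\infty,4]$, and satisfies $\omega'=1$ on $[5,\infty)$ and $\omega''\le C$.

Define
$$r_{cj}=\langle G^c_j,y\rangle-\frac1{\sqrt p}\sum_iZ^c_{ji}z_i,\qquad g_c(z,y)=\sum_{j=1}^k\varphi(z_j)\,\chi\Big(\frac{r_{cj}}{z_j}\Big),$$
where terms with $z_j\le\theta$ are zero. Define also
$$\nu(z,v)=\frac1K\sum_{j=1}^k\Big(\sqrt{z_j^2+k^{-2}}+z_j^2\Big)+N^2\|v\|^2 .$$
The cost of holder $c$ is
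$$\tfrac A2(w_c-z_c)^2-w_c\,g_c(z,y), \tag{3}$$
and the cost of every insider is
$$\tfrac12\|z\|^2-z_1+\tfrac A2\big(\|w-z\|^2+\|y-Uz\|^2\big)+K\Gamma\,\omega\big(\nu(z,y-Uz)\big). \tag{4}$$
A holder's cost depends only on its record, and an insider's cost depends only on $V$.

Near the subspace $y=Uz$, and for $\|z\|_1$ of order $K$, the function $g_c$ passes $z_{c_{t-1}}$ on to $z_{c_t}$. Elsewhere it may behave irregularly, and the last term of (4) restores monotonicity.

**Lemma 3.** *With probability $1-o(1)$, the game (3)–(4) satisfies Assumption 1 with $\mu=1/(22K)$, $L=N^6\mu$ and $R=6\sqrt K$. The $z$-part of its NE is then given by*
$$z^*_{c_0}=1,\qquad z^*_{c_t}=\varphi(z^*_{c_{t-1}})\in[1/7,1]\quad(1\le t\le K), \tag{5}$$
*with all other entries zero.*

The proof is in Appendix C.

### 4.2 Provable Bit Complexity for All Protocols

**Theorem 1.** *There are absolute constants $c_*>0$ and $n_0$ such that the following holds. Let $n\ge n_0$, $d\ge1$, $R>0$ and $L/\mu\ge(nd)^6$. Every protocol that reaches accuracy $1/200$ under Assumption 1 has cost at least*
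$$c_*\,\frac{n^{7/6}\cdot nd}{\ln^3(nd)} .$$

The proof is in Appendix D.

**Remark 1.** Isolating one agent and merging all the others cannot give this bound. For $d=1$ and polynomial condition number, the merged agents can compute their equilibrium response to any trial action and send it. The isolated agent can then bisect, using $\tilde{\mathcal O}(n)$ bits in total. The proof has to use the fact that all holders' channels are limited simultaneously.

### 4.3 Bit Rates and Convergence Rates

**Theorem 2.** *Under the hypotheses of Theorem 1, consider a network algorithm with bit rate $b$ on a graph of average degree $\Delta$.*

*(i) If it reaches accuracy $1/200$ in $T$ rounds, then*
$$bT\ge\frac{c_*}{2}\cdot\frac{n^{1/6}\cdot nd}{\Delta\ln^3(nd)} .$$

*(ii) Suppose that $b\le nd/(\Delta\ln^3(nd))$. If its action profile satisfies $\mathbb E\|x(t)-x^*\|^2\le C_0R^2\gamma^{2t}$ for all $t$ and all games under Assumption 1, with $C_0\ge1$ and $\gamma\in(0,1)$, then*
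$$\ln\frac1\gamma\le\frac{C\,\Delta\,b\,\ln^3(nd)\,\ln(2C_0)}{n^{1/6}\cdot nd}.$$

### 4.4 Quadratic Games: A Polynomial Separation

**Theorem 3.** *Suppose that Assumption 1 holds and $F$ is affine. For $\varepsilon\in(0,1/2]$, a deterministic protocol reaches accuracy $\varepsilon$ at cost $\mathcal O\big(ndN\ln\frac{NL}{\mu\varepsilon}\big)$. On a star it can be run in $\mathcal O\big(1+\frac{dN}b\ln\frac{NL}{\mu\varepsilon}\big)$ rounds.*

The proofs of Theorems 2 and 3 are in Appendix E. Table 1 compares the two classes.

**Table 1.** Complexity for $d=1$, $L/\mu=n^6$ and accuracy $1/200$.

| Games | Total bits | Rounds on a star, $b=\Theta(\log n)$ |
|---|---|---|
| Quadratic | $\tilde{\mathcal O}(n^2)$ | $\mathcal O(n)$ |
| Smooth | $\tilde\Omega(n^{13/6})$ | $\tilde\Omega(n^{7/6})$ |

## 5 Conclusion

We have shown that, in polynomially conditioned strongly monotone games, finding the NE is polynomially more expensive than announcing it. No choice of quantizer or topology removes this gap.

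The result counts bits on every link, so it does not constrain a shared medium in which one transmission reaches all agents. We have not optimized the exponent $6$ of the condition number, and we do not claim that $13/6$ is tight. For scalar actions, cutting-plane methods [20] use $\tilde{\mathcal O}(n)$ queries of $\tilde{\mathcal O}(n^2)$ bits each. The true exponent therefore lies between $13/6$ and $3$.

## Appendices

### A. Proof of Lemma 1

Let $s$ be the dimension and $\mathcal N$ the standard Gaussian law. The density of the correlated pair with respect to $\mathcal N\otimes\mathcal N$ is $\mathsf k$, where
$$\ln\mathsf k(x,y)=-\frac s2\ln(1-\rho^2)+\frac{2\rho\langle x,y\rangle-\rho^2\|x\|^2-\rho^2\|y\|^2}{2(1-\rho^2)} .$$
For independent inputs, the posterior given $\Pi=\pi$ is a product $\xi_\pi\otimes\zeta_\pi$. Therefore
$$\frac{P_\rho(\pi)}{P_0(\pi)}=\int\mathsf k\,d(\xi_\pi\otimes\zeta_\pi),\qquad I:=I(\Pi;X,Y)=\mathbb E\big[D(\xi_\Pi\|\mathcal N)+D(\zeta_\Pi\|\mathcal N)\big].$$

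By Talagrand's transport inequality [21], there is a map $\mathrm{id}+u_\pi$ that sends $\mathcal N$ to $\xi_\pi$ and satisfies $\int\|u_\pi\|^2d\mathcal N\le2D(\xi_\pi\|\mathcal N)$. Choose $v_\pi$ for $\zeta_\pi$ in the same way. Let $(W,W')$ be a $\rho$-correlated standard Gaussian pair, and put
$$X'=W+u_\pi(W),\qquad Y'=W'+v_\pi(W').$$
By data processing, the law of $(X',Y')$ has relative entropy at most $\mathbb E\ln\mathsf k(W,W')$ with respect to $\xi_\pi\otimes\zeta_\pi$. The Gibbs variational inequality gives
$$-\ln\frac{P_\rho(\pi)}{P_0(\pi)}\le\mathbb E\ln\mathsf k(W,W')-\mathbb E\ln\mathsf k(X',Y').$$

Now draw $\pi\sim P_0$ independently of $(W,W')$. Then $X'$ and $Y'$ each have law $\mathcal N$, so
$$D(P_0\|P_\rho)\le\frac{\rho}{1-\rho^2}\big(\rho s-\mathbb E\langle X',Y'\rangle\big). \tag{6}$$

Write $u=u_\pi(W)$ and $v=v_\pi(W')$. Since $\mathbb E\|W+u\|^2=s$, we have
$$\mathbb E\langle u,W'\rangle=\rho\,\mathbb E\langle u,W\rangle=-\tfrac\rho2\mathbb E\|u\|^2,$$
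and likewise $\mathbb E\langle W,v\rangle=-\frac\rho2\mathbb E\|v\|^2$.

The Gaussian pair has maximal correlation $\rho$. Hence, for each $\pi$,
$$\mathbb E[\langle u,v\rangle\mid\pi]\ge\big\langle\mathbb E[u\mid\pi],\mathbb E[v\mid\pi]\big\rangle-\tfrac\rho2\,\mathbb E[\|u\|^2+\|v\|^2\mid\pi].$$
The first term on the right equals $\mathbb E[\langle X,Y\rangle\mid\Pi=\pi]$ for independent inputs, and so averages to zero. Altogether,
$$\rho s-\mathbb E\langle X',Y'\rangle\le\rho\,\mathbb E(\|u\|^2+\|v\|^2)\le2\rho I .$$
Substituting into (6) proves the lemma. ∎

### B. Proof of Lemma 2

For $j\in[k]$, let $\Theta_j$ consist of the columns $\bar G_i,\bar V_i$ with $i\ne j$, together with the projections of $\bar G_j$ and $\bar V_j$ onto their span. Let $X_j=P_j\bar G_j$ and $Y_j=P_j\bar V_j$. Definition 3 gives three facts.

- $Z$ is a function of $\Theta_j$.
- $\Theta_j$ has the same law under types $0$ and $j$.
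- Given $\Theta_j$, the vectors $X_j,Y_j$ are standard Gaussian on the range of $P_j$. They are independent under type $0$ and $\rho$-correlated under type $j$.

By (1), the transcript $\Pi$ of any strategy satisfies
$$\Pr(\Pi=\pi\mid\bar G,\bar V)=a_\pi(\bar G,Z)\,b_\pi(\bar V),\qquad a_\pi,b_\pi\in[0,1], \tag{7}$$
with factors that do not depend on the type. Here $a_\pi$ averages over $E'$ and the flips, and $b_\pi$ averages over $E''$ and Bob's randomness. All information quantities below are computed under type $0$.

*Step 1: the common strategy.* Let $\Pi$ be the transcript of $\sigma$. For fixed $Z$ we can write $a_\pi=\mathbb E\,\alpha(\beta\bar G+\delta E')$ with $0\le\alpha\le1$. Then
$$\nabla_{\bar G}\ln a_\pi=\frac\beta\delta\cdot\frac{\mathbb E[\alpha E']}{a_\pi}.$$
The law of $E'$ reweighted by $\alpha/a_\pi$ has relative entropy at most $\ln(1/a_\pi)$ with respect to the standard Gaussian law. Its mean therefore has squared norm at most $2\ln(1/a_\pi)$. The same argument applies to $b_\pi$, so
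$$\sum_j\Big(\|\nabla_{\bar G_j}\ln a_\pi\|^2+\|\nabla_{\bar V_j}\ln b_\pi\|^2\Big)\le\frac2{\delta^2}\ln\frac1{a_\pi b_\pi}, \tag{8}$$
where $Z$ is held fixed in the derivatives.

Given $\Theta_j$ and $\Pi=\pi$, the vectors $X_j$ and $Y_j$ are independent. Their densities with respect to the Gaussian law are proportional to $a_\pi$ and $b_\pi$, and $Z$ does not vary with them. The Gaussian logarithmic Sobolev inequality [22] states that $D(f\mathcal N\|\mathcal N)\le\frac12\int\|\nabla\ln f\|^2f\,d\mathcal N$. It gives
$$I(\Pi;X_j,Y_j\mid\Theta_j)\le\tfrac12\,\mathbb E\Big(\|\nabla_{\bar G_j}\ln a_\Pi\|^2+\|\nabla_{\bar V_j}\ln b_\Pi\|^2\Big).$$
A string over a fixed alphabet with expected length $h$ has entropy at most $C(1+h)$. Summing over $j$ and using (7) and (8), we obtain
$$\sum_jI(\Pi;X_j,Y_j\mid\Theta_j)\le\delta^{-2}H(\Pi\mid\bar G,\bar V)\le C\delta^{-2}(1+h). \tag{9}$$

*Step 2: the individual strategies.* Let $\Pi^j$ be the transcript of $\sigma_j$, followed by one more message from Bob. This message is the final value of $\ln\lambda_j$, rounded down to a multiple of $1/N$. Bob can compute it from $V$ and the transcript, and it has $C\ell$ bits.

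Couple $\sigma$ and $\sigma_j$ so that they agree until Bob switches. Then $\Pi^j$ is determined by $\Pi$, the position of the switch, the later steps of $\sigma_j$, and the last message. Hence
$$I(\Pi^j;X_j,Y_j\mid\Theta_j)\le I(\Pi;X_j,Y_j\mid\Theta_j)+C(h_j+\ell). \tag{10}$$

The likelihood ratio of $\Pi^j$, type $j$ against type $0$, is $\mathbb E[\lambda_j\mid\Pi^j]$. By the rounding, this is at most $e^{1/N}\lambda_j$. Thus $D_j-1/N$ is at most the relative entropy of the type-$0$ law of $\Pi^j$ with respect to its type-$j$ law.

Since $\Theta_j$ has the same law under both types, conditioning on it can only increase this relative entropy. By (7), Lemma 1 applies conditionally and yields
$$D_j\le3\rho^2I(\Pi^j;X_j,Y_j\mid\Theta_j)+1/N .$$
Sum over $j$ and apply (9) and (10). The bounds $\delta^{-2}\le k$ and $\rho^2\le C\ell^2/N$ give (2). ∎

### C. Proof of Lemma 3

*Step 1: the random coefficients.* Put $S^c=((G^c)^\top V-Z^c)/\sqrt p$. With probability $1-o(1)$, we have $\|U\|\le2$, and for all $c,j$ and $i\ne j$,
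$$\|G^c_j\|\le2\sqrt p,\qquad |S^c_{ji}|\le C\delta\sqrt\ell,\qquad
\begin{cases}\ell/4\le S^c_{jj}\le C\ell,&\text{if $c$ has type $j$},\\ |S^c_{jj}|\le C\sqrt\ell,&\text{otherwise.}\end{cases} \tag{11}$$
The norm bounds are standard, since $p\ge4k$. For the entries, omit the superscript $c$. By (1),
$$\langle G_j,V_i\rangle-\beta^2\langle\bar G_j,\bar V_i\rangle=\delta\langle E'_j,V_i\rangle+\beta\delta\langle\bar G_j,E''_i\rangle .$$
Each inner product on the right is conditionally a centered Gaussian, with variance $\mathcal O(p)$ on the event that the column norms are $\mathcal O(\sqrt p)$.

The same holds for $\langle\bar G_j,\bar V_j\rangle$, except that type $j$ adds the mean $\rho\|P_j\bar V_j\|^2$. As $P_j$ has rank at least $p/2$, we have $\|P_j\bar V_j\|^2\in[p/3,2p]$ except with exponentially small probability. A union bound over at most $N^3$ entries proves (11). We assume these bounds from now on.

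*Step 2: the functions $g_c$.* Use the coordinate $v=y-Uz$. Then
$$r_{cj}=\sum_iS^c_{ji}z_i+\langle G^c_j,v\rangle,$$
whose gradient in $(z,v)$ has norm at most $C\sqrt{N\ell}$. We have $\varphi(z_j)\le z_j$ for $z_j\ge0$, and $|r_{cj}/z_j|\le\ell$ wherever $\chi'\neq0$. So each term of $g_c$ has gradient norm at most $C\sqrt{N\ell}$. The Jacobian $[J_z\ J_v]$ of $g=(g_c)_c$ therefore has norm at most $Ck^{3/2}\sqrt{N\ell}\le\Gamma$ everywhere.

On the open set $\{\nu<6\}$ we have $\|z\|_1<6K$ and $\|v\|<3/N$. For $z_j\ge\theta$, it follows that
$$\Big|\frac{r_{cj}}{z_j}-S^c_{jj}\Big|\le20K\Big(6K\cdot C\delta\sqrt\ell+\frac{6\sqrt p}N\Big)\le C\sqrt\ell .$$
By (11), the factor $\chi$ equals $1$ if $c$ has type $j$, and $0$ otherwise. On this set, therefore,
$$g_{c_t}=\varphi(z_{c_{t-1}})\quad(1\le t\le K),\qquad g_c=0\ \text{ for all other }c. \tag{12}$$
In particular, $\|J_z\|\le q$ there.

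*Step 3: monotonicity.* The pseudo-gradient $F$ is the gradient of (4) in $(z,w,y)$, minus $g$ in the $w$-block. Write a direction as $e=(a,\ a+a',\ Ua+a'')$. Let $\Psi=K\Gamma\omega(\nu)$, which is convex. Then
$$\langle\nabla F\,e,e\rangle=\|a\|^2+A(\|a'\|^2+\|a''\|^2)+e^\top\nabla^2\Psi\,e-\langle a+a',J_za+J_va''\rangle .$$
If $\nu<6$, then $\langle a,J_za\rangle\le q\|a\|^2$. If $\nu\ge5$, then
$$e^\top\nabla^2\Psi\,e\ge K\Gamma\,e^\top\nabla^2\nu\,e\ge2\Gamma\|a\|^2\ge\langle a,J_za\rangle .$$
In both cases, the remaining three products are at most
$$\Gamma\|a\|(\|a'\|+\|a''\|)+\Gamma\|a'\|\|a''\|\le\frac{\|a\|^2}{2K}+(K\Gamma^2+\Gamma)(\|a'\|^2+\|a''\|^2).$$
Hence
$$\langle\nabla F\,e,e\rangle\ge\frac{\|a\|^2+\|a'\|^2+\|a''\|^2}{2K}\ge\frac{\|e\|^2}{22K}.$$

*Step 4: the Lipschitz constant.* We have $\|\nabla^2\nu\|\le CN^2$ everywhere, and $\|\nabla\nu\|^2\le CN^2$ wherever $\omega''\neq0$. Thus $F$ has Lipschitz constant at most $C(A+K\Gamma N^2)\le CKN^{14/3}$. This is at most $N^6\mu$, because $K\le N^{1/6}$.

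*Step 5: the equilibrium.* Define $z^*$ by the recursion in (5). Its entries along the path are at most $1$ and at least $q^K-2\theta K\ge\frac14-\frac1{10}>\frac17$.

Set $y^*=Uz^*$ and $w^*=z^*+g(z^*,y^*)/A$. At this point $\nu\le(2K+3)/K<4$, so $\nabla\Psi=0$ and (12) applies. The $w$- and $y$-blocks of $F$ vanish. The $z$-block equals $z^*-\mathbf e_1-g(z^*,y^*)=0$, where $\mathbf e_1$ is the first basis vector. Finally, $\|x^*\|\le5\|z^*\|\le6\sqrt K$. ∎

### D. Proof of Theorem 1

By rescaling costs and actions, it suffices to treat the parameters of Lemma 3. Let $\epsilon_1$ be a small absolute constant, and put $B=\lfloor\epsilon_1k/\rho^2\rfloor$. Then $KB$ has order $n^{7/6}N/\ell^2$, and $KB\le N^3$.

*Step 1: preparation.* Suppose that a protocol has cost less than the bound in the theorem. Run it on the random game of Section 4.1, extending it arbitrarily to invalid inputs without increasing its cost. Fix its randomness so that its average success probability is at least $2/3-o(1)$.

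Give $V$ to the coordinator. It then simulates all insiders and knows their output $\hat z$. Flip every holder's answer with probability $1/3$. Repeat each answer $C\ell$ times and decode by majority, which adds error probability $o(1)$.

If $c_*$ is small enough, the resulting protocol uses at most $KB/5$ steps with the holders. Pad it with dummy steps to length $KB$. Let $P$ be the joint law of $V$, the path and the history of these steps. With $z^*$ defined from the path by (5), the event
$$\mathcal S=\{\|\hat z-z^*\|\le R/200\}$$
satisfies $P(\mathcal S)\ge2/3-o(1)$.

Given $V$ and the path, the records are independent. The conditional law of a holder's next answer therefore depends only on $V$, its own transcript and its type. Call this its *type-$j$ answer law*.

Let $\lambda^{j,c}(\tau)$ be the ratio $\lambda_j$ for holder $c$ after step $\tau$. If $c$ is asked at step $\tau$, let $\mathsf d^{j,c}_\tau\ge0$ be the relative entropy of its type-$0$ answer law with respect to its type-$j$ answer law. Otherwise put $\mathsf d^{j,c}_\tau=0$. When $c$ answers by its type-$0$ law, the chain rule shows that the quantity $D_j$ of Lemma 2 is $\mathbb E\sum_\tau\mathsf d^{j,c}_\tau$.

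*Step 2: a process that activates one link at a time.* We define a second law $Q$, with the same distribution of $V$ and the path, and the same coordinator.

Set $\tau_0=0$. Stage $t\in[K]$ consists of the steps $\tau_{t-1}<\tau\le\tau_t$. During stage $t$, the holders $c_1,\dots,c_t$ use the answer laws of their true types, and all other holders use their type-$0$ laws. Put
$$\Lambda_t(\tau)=\frac{\lambda^{c_{t-1},c_t}(\tau)}{\lambda^{c_{t-1},c_t}(\tau_{t-1})}.$$
The stage ends as soon as $\Lambda_t\ge16$ or $B$ steps have passed. Thus $\Lambda_t(\tau_t)\le32$. After stage $K$, all holders use their true types.

Let $Q_t$ agree with $Q$ through stage $t$ and activate no further holder afterwards. Two properties follow from the definitions.

- **(a)** Under $Q_t$, given $c_1,\dots,c_t$, the rest of the path is uniform and independent of $V$ and the history.
- **(b)** Up to time $\tau_t$, the density of $Q$ with respect to $Q_{t-1}$ is $\Lambda_t(\tau_t)\le32$.

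Fix $t\ge2$ and condition on $c_1,\dots,c_{t-2}$. For each $c\in\{2,\dots,k\}$ outside this list, the process $Q_{t-2}$ is a dialogue with a holder $c$ of type $0$. Indeed, Bob can simulate the coordinator, all other holders and the stage boundaries from $V$. Call his strategy $\sigma^c$, and let $h^c$ be its expected length. Then $\sum_ch^c\le KB$.

Each admissible value $(j,c)$ of $(c_{t-1},c_t)$ has conditional probability at most $4/k^2$. We will also use
$$\frac{\rho^2B}k\le\epsilon_1,\qquad\frac{\rho^2KB}{\delta^2k^2}\le\frac{\epsilon_1K^5}{k}\le\frac{\epsilon_1}K,\qquad\frac{\ell^3}N=o\Big(\frac1K\Big). \tag{13}$$

*Step 3: $Q$ is close to $P$.* The two laws differ only when some holder $c_t$ answers at a step $\tau\le\tau_{t-1}$. By the chain rule,
$$D(Q\|P)=\sum_{t=2}^K\mathbb E_Q\sum_{\tau\le\tau_{t-1}}\mathsf d_\tau^{c_{t-1},c_t}.$$
By (b), the $t$-th term is at most
$$32\,\mathbb E_{Q_{t-2}}\sum_{\tau\le KB}\mathsf d_\tau^{c_{t-1},c_t}.$$
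Average over $(c_{t-1},c_t)$ using (a). For each $c$, apply Lemma 2 with $\sigma_j=\sigma=\sigma^c$ and $h_j=0$. By (13), the $t$-th term is at most
$$\frac C{k^2}\Big(\frac{\rho^2KB}{\delta^2}+\frac{k^2\ell^3}N\Big)\le\frac{C\epsilon_1+o(1)}K .$$
Hence $D(Q\|P)\le C\epsilon_1+o(1)$. For small $\epsilon_1$, Pinsker's inequality gives
$$P(\mathcal S)\le Q(\mathcal S)+1/10. \tag{14}$$

*Step 4: stages are rarely short.* Call stage $t$ *short* if it has fewer than $B$ steps. For $t\ge2$, let
$$\mathcal K_t=\mathbb E_{Q_{t-1}}\sum_{\tau_{t-1}<\tau\le\tau_{t-1}+B}\mathsf d_\tau^{c_{t-1},c_t}.$$
Up to time $\tau_{t-1}+B$, this is the relative entropy of $Q_{t-1}$ with respect to the process that keeps the rules of stage $t$ for all $B$ steps. The latter process agrees with $Q$ up to $\tau_t$.

Under $Q_{t-1}$, the ratio $\Lambda_t$ is a nonnegative martingale starting at $1$. It therefore reaches $16$ with probability at most $1/16$. By Pinsker's inequality,
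$$Q(\text{stage $t$ is short})\le\tfrac1{16}+\sqrt{\mathcal K_t/2}. \tag{15}$$

To bound $\mathcal K_t$, condition also on $c_{t-1}=j$. Let $Q^j$ follow $Q_{t-2}$ until the time $\tau_{t-1}$ defined by the stopping rule for $j$. It then activates holder $j$ and runs for $B$ more steps. The density of $Q_{t-1}$ with respect to $Q^j$ is $\Lambda_{t-1}(\tau_{t-1})\le32$.

For each admissible $c\ne j$, the process $Q^j$ is a dialogue with a holder $c$ of type $0$. It follows $\sigma^c$ until a moment chosen by Bob, and then takes $h^c_j$ further steps in expectation. Moreover, $\sum_ch^c_j\le B$ for each $j$. Apply Lemma 2 for each $c$, taking $\sigma_j=\sigma^c$ for inadmissible $j$, and average over $(j,c)$. By (13),
$$\mathcal K_t\le\frac C{k^2}\Big(\frac{\rho^2KB}{\delta^2}+\rho^2kB+\frac{k^2\ell^3}N\Big)\le C\epsilon_1+o(1).$$
For small $\epsilon_1$, the right side of (15) is at most $1/8$.

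*Step 5: half of the path remains hidden.* Let $t_*=\lfloor K/2\rfloor$. The expected number of short stages among the first $t_*$ is at most $1+K/16$. By Markov's inequality, fewer than $K/4$ of them are short with $Q$-probability at least $3/4-o(1)$. In that case $\tau_{t_*}\ge KB/5$, so $\hat z$ is determined by $V$ and the history up to $\tau_{t_*}$.

Condition on $V$, this history and $c_1,\dots,c_{t_*}$. By (a), the remaining entries of the path, of which there are at least $K/2$, are still uniform. Let $\mathcal W=\{j:|\hat z_j|\ge1/14\}$.

- If $|\mathcal W|>2K+1$, then at least $K$ elements of $\mathcal W$ lie off the path. Hence $\|\hat z-z^*\|^2\ge K/196$.
- Otherwise, $\mathcal W$ misses all remaining entries of the path with probability $1-\mathcal O(K^2/k)=1-o(1)$. Then (5) gives $\|\hat z-z^*\|^2\ge K/392$.

In both cases the error exceeds $\sqrt K/20>R/200$. Thus $Q(\mathcal S)\le1/4+o(1)$. Together with (14), this contradicts $P(\mathcal S)\ge2/3-o(1)$. ∎

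### E. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Part (i) follows from Theorem 1 and the simulation of cost $2n\Delta bT$ in Section 2.2.

For (ii), let $T_*$ be the lower bound on $T$ given by (i). The restriction on $b$ ensures $T_*\ge2$, after enlarging $n_0$ if necessary. By Markov's inequality, accuracy $1/200$ is reached at time $\lceil s\rceil$, where
$$s=\frac{\ln(120000\,C_0)}{2\ln(1/\gamma)}.$$
Hence $s\ge T_*-1\ge T_*/2$, which is the claim. ∎

*Proof of Theorem 3.* Write $F(x)=Mx+h$, so that $\|M\|\le L$ and $\|h\|\le LR$. Each agent sends its $d$ rows of $M$ and its block of $h$. The entries of $M$ are rounded to within $\varepsilon\mu/(8N)$, and those of $h$ to within $\varepsilon\mu R/(8\sqrt N)$. Each number takes $\mathcal O(\ln\frac{NL}{\mu\varepsilon})$ bits.

The rounded map is $(7\mu/8)$-strongly monotone, and its value at $x^*$ has norm at most $\varepsilon\mu R/4$. Its zero is therefore within $\varepsilon R/2$ of $x^*$. The coordinator rounds this zero to within $\varepsilon R/2$ and announces it. On a star, the center acts as the coordinator and all links operate in parallel. ∎

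## References

[1] Z. Ren, C. Jiang, L. Wang, Y. Liu, K. Ding. Distributed Nash equilibrium seeking with logarithmic bit rates over digital channels. arXiv:2608.12022, 2026.

[2] Z. Chen, J. Ma, S. Liang, L. Li. Distributed Nash equilibrium seeking under quantization communication. arXiv:2106.16002, 2021.

[3] X. Chen et al. Linear convergent distributed Nash equilibrium seeking with compression. arXiv:2211.07849, 2022.

[4] A. Ibrahim, W. Azizian, G. Gidel, I. Mitliagkas. Linear lower bounds and conditioning of differentiable games. arXiv:1906.07300, 2019.

[5] R. Luo, A. Rodomanov, S. U. Stich. Efficient gradient methods for distributed saddle problems. arXiv:2605.18604, 2026.

[6] K. Gruntkowska, A. Tyurin, P. Richtárik. Improving the worst-case bidirectional communication complexity for nonconvex distributed optimization under function similarity. arXiv:2402.06412, 2024.

[7] A. Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836, 2025.

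[8] J. N. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. *Journal of Complexity*, 1987.

[9] D. Alistarh, J. H. Korhonen. Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222, 2020.

[10] S. S. Vempala, R. Wang, D. P. Woodruff. The communication complexity of optimization. arXiv:1906.05832, 2019.

[11] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146, 2024.

[12] E. Nekouei, G. N. Nair, T. Alpcan, R. J. Evans. Lower bounds on the complexity of solving two classes of non-cooperative games. arXiv:1701.06717, 2017.

[13] Y. Babichenko, A. Rubinstein. Communication complexity of approximate Nash equilibria. arXiv:1608.06580, 2016.

[14] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.

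[15] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

[16] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 1993.

[17] A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM Journal on Computing*, 2012.

[18] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.

[19] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 2004.

[20] A. S. Nemirovski, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[21] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 1996.

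[22] L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 1975.
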